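# Testing large-margin halfspaces is essentially as hard as learning them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear and kernel classifiers are usually justified by a margin assumption. If the data are separable with margin $\gamma$, then $\Theta(1/(\varepsilon\gamma^2))$ examples are necessary and sufficient to reach error $\varepsilon$, independently of the dimension. One would like to check the assumption on a much smaller pilot sample. We show that this cannot be done for general distributions. Distinguishing margin $\gamma$ from the case that every halfspace has error at least $\varepsilon$ takes $\Theta(1/(\varepsilon\gamma^2))$ examples whenever $1/\varepsilon$ is at least some fixed iterated logarithm of $1/\gamma$. For constant $\varepsilon<1/2$, the same lower bound holds up to a factor $(\log^*(1/\gamma))^{O(\log^*(1/\gamma))}$. The proofs use moment matching to construct secret-sharing schemes whose secrets can be recovered by linear inequalities.

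## 1. Introduction

### Background

A halfspace predicts $+1$ if $\langle w,x\rangle>\theta$ and $-1$ otherwise. Consider a distribution of examples $(x,y)$, with $x$ in the unit ball of $\mathbb R^d$ and $y=\pm1$. We call it *$\gamma$-separable* if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely, and *$\varepsilon$-far* if every halfspace errs with probability at least $\varepsilon$. A tester receives independent examples. It must accept in the first case and reject in the second, each with probability at least $2/3$. Let $m(\varepsilon,\gamma)$ be the least number of examples that suffices in every dimension.

Learning a $\gamma$-separable distribution to error $\varepsilon$ takes $\Theta(1/(\varepsilon\gamma^2))$ examples [8, 18, 20], and the Perceptron gives a tester with the same cost. Goldreich, Goldwasser and Ron [13] asked when testing is cheaper than learning. Blais, Ferreira Pinto and Harms [3] took up this question for random examples from an unknown distribution. We study it for large-margin halfspaces.

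Under distributional assumptions, testing can be far cheaper. About $\sqrt d$ examples suffice to test halfspaces under Gaussian or rotation-invariant marginals [1, 15]. Kong and Valiant [17] estimate the error of the best linear classifier from $o(d)$ Gaussian examples with logistic labels, and they leave more general settings open.

For arbitrary distributions, [3] proves an $\Omega(d/\log d)$ lower bound by a reduction from support-size estimation [22]. Chen and Patel [7] prove a $\widetilde\Omega(d)$ bound that also allows queries. For fixed $\varepsilon$, the support-size reduction can give at best order $\gamma^{-2}/\log(1/\gamma)$ for our problem. This is because at most $\gamma^{-2}$ points can be shattered with margin $\gamma$, and support size $n$ can be tested with $O(n/\log n)$ samples [10].

The closest result is that of Chen, Ferreira Pinto, Harms, Patel and Servedio [6], who recently showed that testing arbitrary halfspaces in $\mathbb R^d$ takes $\Theta(d/\varepsilon)$ examples. That theorem makes no promise about the margin, so it does not determine $m(\varepsilon,\gamma)$. To our knowledge, it was open whether a margin lets a tester save a logarithmic factor.

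### Our contribution

We prove the following two statements for all sufficiently small $\gamma$.

1. For every fixed $\varepsilon_0<1/2$ and all $\varepsilon\le\varepsilon_0$,
$$m(\varepsilon,\gamma)\ \ge\ \frac{1}{\varepsilon\gamma^2}\,\big(\log^*(1/\gamma)\big)^{-O(\log^*(1/\gamma))}.$$
2. For every fixed $j$ and all $\varepsilon\le1/\log^{(j)}(1/\gamma)$,
$$m(\varepsilon,\gamma)=\Theta_j\Big(\frac1{\varepsilon\gamma^2}\Big).$$

By the first statement, any advantage of testing over learning grows more slowly than every iterated logarithm. This holds even if the tester only has to distinguish perfect separability from error $0.49$. By the second, the advantage is at most a constant once $\varepsilon$ decays like the reciprocal of an iterated logarithm. The hard instances have dimension at most $\gamma^{-2}$.

The idea is to place a sign at the root of a tree and split it recursively into shares. Each example reveals the share of at most one leaf. The examples encode linear inequalities which assert that the sign is positive, and which are badly violated if it is negative. Matching many moments makes the information that leaks through a node exponentially smaller at each level, so about $\log^*(1/\gamma)$ levels suffice.

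Several ingredients are classical. We use polynomial secret sharing [21] and its recursive composition [2], moment matching under Gaussian noise [5], and Kashin's bounded representations [16, 19]. Secret sharing from bounded indistinguishability appears in [4], and decoding by linear inequalities in [9]. Combining constraints with random signs is in the spirit of the hardness reduction in [14]. What is new is a sharing scheme whose privacy can be made arbitrarily strong without any further loss of margin.

Section 2 develops the sharing schemes. Section 3 derives the sample complexity bounds, and Section 4 discusses what remains.

We write $\log x=\max\{1,\log_2x\}$, $\log^{(j)}$ for its $j$-fold iterate, and $\log^*x$ for the least $j$ with $\log^{(j)}x=1$. For a vector or matrix, $|x|$ is the Euclidean norm of its entries, $\|x\|$ is their root mean square, and $\|x\|_\infty$ is their largest absolute value. The letters $C,c$ in bounds denote positive absolute constants.

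## 2. Theoretical results

We describe each distribution by a random linear form $u(w)=\langle w,z\rangle$ with $|z|\le10^4$. The corresponding example is $(10^{-4}yz,\,y)$, where $y$ is an independent uniform sign. After rescaling $\theta$, the error of a halfspace is

$$\operatorname{err}(w,\theta)=\tfrac12\Pr[u(w)\le\theta]+\tfrac12\Pr[u(w)<-\theta]\ \ge\ \tfrac12\Pr[u(w)\le0]. \tag{1}$$

We say that $w$ *violates* a form if the form is nonpositive at $w$.

Fix an integer $j\ge1$ and a number $\kappa$, smaller than a suitable absolute constant, such that $1/\kappa$ is an integer. Set

$$\lambda=\kappa^{10},\qquad \tau=\lambda^{j+1},\qquad \Gamma=\tau\mathbb Z\cap[-1,1].$$

In Sections 2.1 and 2.2, $D\ge\tau^{-3}$ is an integer, $M=2D^{22}$, and $R=M/\kappa^2$. In particular, $D$ is large and $R^2\le D^{45}$.

### 2.1. Matching moments with different endpoints

A number $a$ can be recovered by linear inequalities if it is the left endpoint of a distribution. We want the low moments of that distribution to say nothing about $a$. The second moment must also be bounded independently of $D$, since it will control the margin.

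**Proposition 1.** *There are probability laws $\nu_a$, for $a\in[-1,1]$, such that $\nu_a$ is supported on $[a,D^5]$, $\nu_a(\{a\})\ge1-\kappa$, and the first $D$ moments of $\nu_a$ do not depend on $a$. The common mean $\mu$ lies in $[0,3600]$, and the common second moment is at most $\kappa^{-2}$.*

*Proof.* Let $n=D+1$, and let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials for the nodes $1^4,\dots,n^4$. For complex $t$ with $|t|\le1$,

$$|\ell_k(t)|\le\prod_{i\ne k}\frac{1+i^{-4}}{|1-k^2/i^2|\,(1+k^2/i^2)}\le12\cdot2^{-k}.$$

Here we used $\prod_i(1+i^{-4})\le3$, $\prod_{i<k}(1+k^2/i^2)\ge2^{k-1}$, and

$$\prod_{i\ne k}|1-k^2/i^2|=\frac{(n+k)!\,(n-k)!}{2\,(n!)^2}\ge\frac12 .$$

Put $y_k=24k^4/\kappa$ and $c_k(a)=\ell_k(\kappa a/24)-\ell_k(0)$. The Schwarz lemma gives $|c_k(a)|\le\kappa2^{-k}$. By interpolation, $P(a)-P(0)=\sum_kc_k(a)P(y_k)$ for every polynomial $P$ of degree at most $D$. Define the nonnegative measure

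$$\nu_a=\frac1H\Big(\delta_a+\sum_{k=1}^n\big(\kappa2^{-k}-c_k(a)\big)\delta_{y_k}\Big),\qquad H=1+\kappa\sum_{k=1}^n2^{-k}.$$

For every such $P$,

$$\int P\,d\nu_a=\frac1H\Big(P(0)+\kappa\sum_{k=1}^n2^{-k}P(y_k)\Big),$$

which does not depend on $a$. The total mass is therefore $1$, the mean is between $0$ and $24\sum_{k\ge1}k^42^{-k}=3600$, and the second moment is at most $C/\kappa$. Finally, $1\le y_k\le D^5$ and $1/H\ge1-\kappa$. ∎

### 2.2. Sharing a real number

A draw from $\nu_a$ usually equals $a$, so it cannot serve as a share. We will mix many draws together and then rewrite the result with bounded entries. Two fixed matrices do both jobs.

We use the Garnaev–Gluskin theorem [12] in the following form (see [11, Chapters 9–10]). With probability at least $1-2e^{-cM}$, every $x$ in the kernel of an $M\times R$ standard Gaussian matrix satisfies

$$|x|\le C\sqrt{\log(eR/M)/M}\ \sum_l|x_l|. \tag{2}$$

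**Proposition 2.** *There are $U,V\in\mathbb R^{R\times M}$ with the following properties.*

- *(a) Their rows have Euclidean norm at most $2$, and $\|U\|_\infty\le M^{-1/3}$.*
- *(b) For all $b,z\in\mathbb R^M$, all but at most $\kappa R$ entries of $Ub+Vz$ have absolute value at least $\kappa^2\max\{\|b\|,\|z\|\}$.*
- *(c) For every $b$ there is a $z$ with $\|Ub+Vz\|_\infty\le\kappa^{-2}\|b\|$.*

*Proof.* Let $[U\ V]=\Phi/\sqrt M$, where $\Phi$ is an $R\times2M$ standard Gaussian matrix. By Gaussian tail bounds, with probability at least $0.9$, property (a) holds and $\Phi$ has operator norm at most $3\sqrt R$.

For a fixed unit vector $x$, the probability that at least $\kappa R/2$ entries of $\Phi x$ lie in $[-2\kappa^2,2\kappa^2]$ is at most

$$\binom{R}{\kappa R/2}(2\kappa^2)^{\kappa R/2}\le(4e\kappa)^{M/(2\kappa)}.$$

The unit sphere has a $\kappa^3$-net with at most $(3/\kappa^3)^{2M}$ points. With probability at least $0.9$, the event above occurs at none of them. Moving $x$ by at most $\kappa^3$ changes at most $9\kappa^2R\le\kappa R/2$ entries of $\Phi x$ by more than $\kappa^2$. This proves (b).

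With probability at least $0.9$, inequality (2) holds on $\ker V^{\mathsf T}$. Since $|Ub|\le3\sqrt R\,\|b\|$ and $R/M=\kappa^{-2}$, every $x\in\ker V^{\mathsf T}$ then satisfies

$$|\langle Ub,x\rangle|\le\kappa^{-2}\|b\|\sum_l|x_l|.$$

By Hahn–Banach, some $v$ with $\|v\|_\infty\le\kappa^{-2}\|b\|$ defines the same functional on $\ker V^{\mathsf T}$. Thus $v-Ub$ is in the range of $V$, which proves (c). ∎

For $Y\in\mathbb R^{M\times M}$ and $Z\in\mathbb R^{R\times M}$, define

$$T(Y,Z)=\kappa^4\big(UYU^{\mathsf T}+ZV^{\mathsf T}\big).$$

By (a), each entry of $T$ is a linear form whose coefficient vector has norm at most $1$. We split a secret $a\in\Gamma$ into $R^2$ shares as follows.

1. Draw the entries of $Y$ independently, with $Y_{rc}+\mu\sim\nu_{(-1)^ca}$. Call an entry *tight* if $Y_{rc}+\mu=(-1)^ca$.
2. Set $B=UY+G$, where $G$ has independent $N(0,D^{-2})$ entries.
3. For each row $B_k$, let the row $Z_k$ be the shortest vector $z$ satisfying Proposition 2(c) with $b=B_k$.
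4. Let the share $a_{kl}$ be a point of $\Gamma$ nearest to $\kappa^4(BU^{\mathsf T}+ZV^{\mathsf T})_{kl}$, with a fixed rule for ties.

We condition this experiment on the event $\mathcal E$ that at least a $1-2\kappa$ fraction of the entries of $Y$ are tight and

$$\max_k\|B_k\|\le3/\kappa,\qquad \|GU^{\mathsf T}\|_\infty\le\tau,\qquad \|Y\|\le2/\kappa .$$

**Proposition 3.** *The scheme has the following properties.*

- *(a) Always $Y_{rc}+\mu\ge(-1)^ca$, $\ |T(Y,Z)_{kl}-a_{kl}|\le\tau$, and $|Y|^2+|Z|^2\le\kappa^{-9}R^2$.*
- *(b) For any set of at most $D$ shares, their joint laws under two secrets are within total variation distance $e^{-D}$.*
- *(c) Fix arbitrary matrices $Y',Z'$. For uniformly random indices $(r,c)$ and $(k,l)$, we have $|Y'_{rc}|\le\kappa^{-9}|T(Y',Z')_{kl}|$ with probability at least $1-4\kappa$.*

*Proof.* (a) The first claim follows from the support of $\nu_a$. On $\mathcal E$, the number rounded in step 4 has absolute value at most $3\kappa$, and it is within $\kappa^4\tau$ of $T(Y,Z)_{kl}$. Rounding adds at most $\tau/2$. Proposition 2(b) and (c) give $\|Z_k\|\le\kappa^{-4}\|B_k\|\le3\kappa^{-5}$. Hence

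$$|Y|^2+|Z|^2\le4\kappa^{-2}M^2+9\kappa^{-10}RM\le\kappa^{-9}R^2 .$$

(b) We first bound $\Pr(\mathcal E^c)$. The entries of $Y$ are centered, have variance at most $\kappa^{-2}$, and are bounded by $D^5$. So the entries of a row $B_k$ are independent, have second moment at most $4\kappa^{-2}+1$, and have sub-Gaussian norm at most $CD^5$. Bernstein's inequality for their squares gives

$$\Pr[\|B_k\|>3/\kappa]\le2e^{-cM/D^{20}}\le2e^{-cD^2}.$$

An entry of $GU^{\mathsf T}$ exceeds $\tau$ in absolute value with probability at most $2e^{-\tau^2D^2/8}\le2e^{-D^{4/3}/8}$. By Hoeffding's inequality, each of the two conditions on $Y$ fails with probability at most $e^{-D^2}$. A union bound gives $\Pr(\mathcal E^c)\le e^{-2D}$.

Now consider the unconditioned experiment. The shares in question are functions of the rows $B_k$, $k\in I$, for a set $I$ with $|I|\le D$. We pass from one secret to the other by changing the law of one entry $Y_{rc}$ at a time. This entry affects those rows only through the vector $U_{I,r}Y_{rc}+G_{I,c}$. After projecting onto the direction of $U_{I,r}$ and rescaling, it suffices to compare two laws of $\eta+g$. Here $g$ is standard normal and $\eta=D|U_{I,r}|Y_{rc}$, so

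$$|\eta|\le D^{3/2}M^{-1/3}D^5\le1/4 .$$

The density of $\eta+g$ relative to that of $g$ is $\sum_n\mathbb E[\eta^n]\,\mathrm{He}_n/n!$, and the Hermite polynomials satisfy $\mathbb E|\mathrm{He}_n(g)|\le\sqrt{n!}$. The first $D$ moments of $\eta$ agree under the two secrets. Each change therefore costs at most $\sum_{n>D}4^{-n}\le4^{-D}$ in total variation. Including the conditioning, the distance is at most $M^24^{-D}+2e^{-2D}\le e^{-D}$.

(c) Let $b_k$ be row $k$ of $UY'$. For each column $c$, Proposition 2(b) gives $|(UY')_{kc}|\ge\kappa^2\|Y'_{\cdot c}\|$ for all but a $\kappa$ fraction of the indices $k$. By Markov's inequality, for all but a $2\kappa$ fraction of the indices $k$, the columns where this fails carry at most half of $\sum_c\|Y'_{\cdot c}\|^2$. For those $k$ we have $\|b_k\|\ge\kappa^2\|Y'\|/2$.

Row $k$ of $T(Y',Z')$ is $\kappa^4(Ub_k+VZ'_k)$. A second use of Proposition 2(b) shows that $|T(Y',Z')_{kl}|\ge\kappa^8\|Y'\|/2$ with probability at least $1-3\kappa$. Also, $|Y'_{rc}|\le\kappa^{-1/2}\|Y'\|$ with probability at least $1-\kappa$. The claim follows. ∎

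The factor $\kappa^{-9}$ in (c) does not depend on $D$. We can therefore let $D$ grow very quickly from one level of a tree to the next.

### 2.3. Trees of shares

Given $\gamma$, define

$$D_j=\max\{\tau^{-3},\lceil3\log(1/\gamma)\rceil\},\qquad D_i=\max\{\tau^{-3},\lceil50\log D_{i+1}\rceil\}\quad(1\le i<j).$$

We have $D_i\le D_j$. Since $50\log(1000x)+1\le1000\log x$ for $x\ge1$, induction also gives

$$D_1\le\max\{\tau^{-3},\,1000\log^{(j)}(1/\gamma)\}. \tag{3}$$

A *real tree* has its root at height $j$ and its leaves at height $0$. Every node $v$ holds a value $a_v\in\Gamma$. A node at height $i\ge1$ splits its value among its children by the scheme of Section 2.2, with $D=D_i$ and fresh randomness. We write $Y^v,Z^v$ for the matrices it uses and $\mu_i$ for the mean in Proposition 1. A tree has at most $D_j^{45j}$ leaves.

We use a forest of independent real trees. In the *positive* instance every root holds $1$, and in the *negative* instance every root holds $-1$.

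Suppose that the leaves emit observations which are independent given their values, and that the law of each observation depends only on the value of its leaf. Let $P_{v,a}$ be the joint law of the observations below $v$, given $a_v=a$. We call $v$ *$\delta$-exposed* if there is a probability law $Q$ with $P_{v,a}\ge(1-\delta)Q$ for all $a$.

If all children of a node are $\delta$-exposed, then the observations below it can be generated in a convenient way. Select each child independently with probability $\delta$. Draw from the corresponding $Q$ for each unselected child, and consult only the values of the selected children.

**Proposition 4.** *If every leaf is $D_1^{-50}$-exposed, then every root is $\gamma^3$-exposed.*

*Proof.* Consider a node with parameter $D$ whose children are $D^{-50}$-exposed. More than $D$ children are selected with probability at most $(R^2D^{-50})^D\le e^{-D}$. By Proposition 3(b), any two of the laws $P_{v,a}$ are within total variation distance $2e^{-D}$. Their minimum therefore has mass at least $1-2|\Gamma|e^{-D}\ge1-2^{-D}$, so the node is $2^{-D}$-exposed. The claim follows by induction, because $2^{-D_i}\le D_{i+1}^{-50}$ and $2^{-D_j}\le\gamma^3$. ∎

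We next turn the forest into a random linear form. The coordinates of $w$ include a scalar $w_0$ and matrices $\hat Y^v,\hat Z^v$ for every internal node $v$. For a root, put $\hat a_v=w_0$. If $v'$ is child $(k,l)$ of $v$, put $\hat a_{v'}=T(\hat Y^v,\hat Z^v)_{kl}$. Each leaf also has a *reading* $\tilde a_v$. This is a linear form of norm at most $1$, which we specify later.

Choose a uniformly random root-to-leaf path $v_j,\dots,v_0$ in the forest. Independently choose a uniform sign $s_0$, uniform numbers $\rho_0,\dots,\rho_j\in[0,1]$, and a uniform entry $(r_i,c_i)$ of $\hat Y^{v_i}$ for each $i\ge1$. With $s_i=(-1)^{c_i}$, set

$$\xi_0=s_0(\tilde a_{v_0}-\hat a_{v_0}),\qquad \xi_i=\hat Y^{v_i}_{r_ic_i}+\mu_iw_0-s_i\hat a_{v_i},$$

$$u(w)=3\tau w_0+\sum_{i=0}^j\lambda^i\rho_i\xi_i . \tag{4}$$

The coefficient vector of $u$ has norm at most $10^4$.

**Proposition 5.** *The following hold for every outcome of the sharing.*

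- *(a) In the positive instance, suppose that $w_0=1$, that $(\hat Y^v,\hat Z^v)=(Y^v,Z^v)$ at all internal nodes, and that $\tilde a_v=a_v$ at all leaves. Then $u(w)\ge\tau$ always.*
- *(b) In the negative instance, suppose that $|\tilde a_v-w_0a_v|\le3\tau|w_0|$ for all but a $\kappa$ fraction of the leaves. Then $\operatorname{err}(w,\theta)\ge\frac12-9j\kappa$ for every $\theta$.*

*Proof.* (a) By Proposition 3(a), every $\xi_i$ is at least $-\tau$. Also $\sum_i\lambda^i\le2$.

(b) Put

$$e_i=\hat a_{v_i}-w_0a_{v_i},\qquad \Theta=\max_i\lambda^i|e_i|,\qquad X=-\sum_{i=0}^j\lambda^i\rho_is_ie_i .$$

At the root $e_j=2w_0$, so $\tau|w_0|\le\lambda\Theta/2$. We show that $u$ is usually close to $X$.

Fix $i\ge1$ and condition on $v_i$. Let $Y'=\hat Y^{v_i}-w_0Y^{v_i}$ and $Z'=\hat Z^{v_i}-w_0Z^{v_i}$. With probability at least $1-2\kappa$, the entry $(r_i,c_i)$ is tight, and then $\xi_i+s_ie_i=Y'_{r_ic_i}$. By Proposition 3(a), the entry of $T(Y',Z')$ indexed by $v_{i-1}$ is within $\tau|w_0|$ of $e_{i-1}$. Proposition 3(c) now shows that, with probability at least $1-6\kappa$,

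$$|\xi_i+s_ie_i|\le\kappa^{-9}\big(|e_{i-1}|+\tau|w_0|\big).$$

By hypothesis, $|\xi_0+s_0e_0|\le3\tau|w_0|$ with probability at least $1-\kappa$. Since $\lambda\kappa^{-9}=\kappa$, with probability at least $1-7j\kappa$ we have

$$|u-X|\le j\kappa\Theta+7\tau|w_0|\le2j\kappa\Theta . \tag{5}$$

Given the path, the numbers $\rho_is_i$ are independent and uniform on $[-1,1]$. Thus $X$ is symmetric, and $\Pr[X\le\theta]+\Pr[X<-\theta]=1$. If $\Theta=0$, then (5) says that $u=X$. If $\Theta>0$, the conditional density of $X$ is at most $1/(2\Theta)$, so $X$ is within $2j\kappa\Theta$ of a given threshold with probability at most $2j\kappa$. Replacing $X$ by $u$ therefore changes each of the two probabilities by at most $9j\kappa$. The claim follows from (1). ∎

### 2.4. Sharing with summable losses

Each level of a real tree costs a factor $\lambda$ in the margin. To lose only a constant overall, we will keep $j$ fixed and attach a second kind of tree to every leaf. Its privacy grows more slowly, but its losses are summable.

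Let $\beta=\kappa\tau/6$, and let $p_i$ be the least prime that is at least $6(i+1)^2/\beta$. Bertrand's postulate gives $p_i\le12(i+1)^2/\beta$. Consequently

$$|\Gamma|\le p_0,\qquad p_{i-1}\le p_i\le p_{i-1}^2,\qquad \sum_{i\ge0}\frac3{p_i}\le\beta,\qquad \Pi:=\prod_{i\ge0}p_i^{2^{-i}}<\infty .$$

A *discrete tree* of height $q\ge1$ is rooted at a leaf of a real tree. Its nodes at height $i$ hold symbols from $\Sigma_i$, where $\Sigma_q=\Gamma$ and $\Sigma_i=\mathbb F_{p_i}$ for $i<q$.

For $i\ge1$ and $p=p_{i-1}$, assign to the symbols $a\in\Sigma_i$ distinct polynomials $f_a$ over $\mathbb F_p$ of degree at most $2$ with zero constant term. A node $v$ at height $i$ has one child $vt$ for each $t\in\mathbb F_p$. It draws a uniform $b_v\in\mathbb F_p$ and gives this child the symbol $f_{a_v}(t)+b_v$.

For each node $v$ at height $i$ and each $a\in\Sigma_i$, add a coordinate $w_{v,a}$, and write $g_{v,a}=w_{v,a}/p_i$. At height $q$, let the reading $\tilde a_v$ be one more coordinate. We use the following families of forms, each ranging over the whole forest.

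- The *leaf family* consists of the forms $g_{v,a_v}-(1-\beta)w_0$, for $v$ at height $0$.
- For each height $i<q$, the *floor family* consists of the forms $g_{v,a}+w_0$, for $a\in\Sigma_i$.
- For each height $i\ge1$, the *gate family* consists of the forms
$$p\,g_{v,a}-\sum_{t\in\mathbb F_p}g_{vt,\,f_a(t)+b}+3w_0,\qquad a\in\Sigma_i,\quad b\in\mathbb F_p,\quad p=p_{i-1}.$$
- The *link family* consists of the forms $(2+\tau)w_0-2g_{v,a}\pm(\tilde a_v-aw_0)$, for $v$ at height $q$ and $a\in\Gamma$.

All of these forms have norm at most $10$. Only the leaf family depends on the hidden values.

**Proposition 6.** *Let $\zeta=\beta/(4qp_q^2)$.*

- *(a) If the leaves of a discrete tree are $1/(2\Pi)$-exposed, then its root is $2^{-2^q}$-exposed.*
- *(b) If $w_0=1$, $g_{v,a}=\mathbf 1[a=a_v]$ and $\tilde a_v=a_v$ throughout, then every form is at least $\beta$.*
- *(c) Suppose that $w_0=1$, and that $w$ violates at most a $\beta$ fraction of the leaf family and a $\zeta$ fraction of each other family. Then $|\tilde a_v-a_v|\le3\tau$ for all but a $\kappa$ fraction of the nodes at height $q$.*

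*Proof.* (a) The symbol of any one child is uniform, whatever its parent holds. So when at most one child is selected, the law of the observations does not depend on the parent's symbol. A node with $p$ children that are $\delta$-exposed is therefore $(p\delta)^2$-exposed. Iterating, leaves that are $\delta$-exposed give a root that is $(\Pi\delta)^{2^q}$-exposed.

(b) A gate with $a=a_v$ has value at least $3$. If $a\ne a_v$, then $f_a+b$ and $f_{a_v}+b_v$ agree in at most two points, so the gate has value at least $1$. The leaf, floor and link forms are at least $\beta$, $1$ and $\tau$, respectively.

(c) Define $h_v=\min\{2,\max\{0,1-g_{v,a_v}\}\}$, and let $\bar h_i$ be its average at height $i$. The hypothesis on the leaf family gives $\bar h_0\le3\beta$.

For all but a $2p_q^2\zeta$ fraction of the nodes $v$ at height $i$, no gate of $v$ and no floor of a child of $v$ is violated. For such a node, the floors give $1-g_{vt,a_{vt}}\le h_{vt}$ for every child. The gate with $(a,b)=(a_v,b_v)$ then gives

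$$h_v\le\frac1{p_{i-1}}\sum_th_{vt}+\frac3{p_{i-1}} .$$

Hence $\bar h_i\le\bar h_{i-1}+3/p_{i-1}+4p_q^2\zeta$, and so $\bar h_q\le5\beta$.

At height $q$, at most a $5\beta/\tau$ fraction of the nodes have $h_v>\tau$. At most a $2|\Gamma|\zeta\le\beta$ fraction have a violated link. At every other node, the two links with $a=a_v$ give $|\tilde a_v-a_v|\le3\tau$. Finally, $5\beta/\tau+\beta\le\kappa$. ∎

## 3. Sample complexity bounds

Both lower bounds end with the same argument, which we give first. Suppose that there are $N$ bottom leaves and at most $\gamma^{-2}$ real trees. Suppose also that an example is tied to a uniformly random bottom leaf with probability $\pi$, in which case it depends on the hidden values only through that leaf. Otherwise, it does not depend on them at all.

Draw a Poisson number of examples with mean $2m$. Given the hidden values, the collections of examples tied to different leaves are independent. Each is empty with probability at least $1-2m\pi/N$, so

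$$\text{every bottom leaf is }(2m\pi/N)\text{-exposed}. \tag{6}$$

If this makes every root $\gamma^3$-exposed, then the samples from the positive and negative instances are within total variation distance $\gamma$. On the other hand, the Poisson sample contains at least $m$ examples with probability at least $1-2/m$. A tester that distinguishes the instances with $m$ examples would make the distance at least $1/3-4/m$. For large $m$ and small $\gamma$, no such tester exists.

**Theorem 1.** *Fix $\varepsilon_0<1/2$. For all sufficiently small $\gamma$ and all $0<\varepsilon\le\varepsilon_0$,*

$$m(\varepsilon,\gamma)\ \ge\ \frac{1}{\varepsilon\gamma^2}\,\big(\log^*(1/\gamma)\big)^{-C\log^*(1/\gamma)} .$$

*The bound holds already in dimension at most $\gamma^{-2}$.*

*Proof.* Take $j=\log^*(1/\gamma)$ and $\kappa=j^{-2}$, so that $\tau=j^{-20(j+1)}$. By (3), $D_1=\tau^{-3}$. For small $\gamma$ we have $\tau^{-3}\le\log(1/\gamma)$, and a real tree has at most $(4\log(1/\gamma))^{45j}\le1/\gamma$ leaves. We may thus choose a forest of real trees whose number of leaves satisfies

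$$\tfrac12\tau^4\gamma^{-2}\le N\le\tau^4\gamma^{-2}.$$

Use the readings $\tilde a_v=a_vw_0$. Draw the form (4) with probability $\pi=\min\{1,3\varepsilon\}$, and the form $w_0$ otherwise. The dimension is at most $2N+1\le\gamma^{-2}$.

In the positive instance, the vector in Proposition 5(a) has $|w|^2\le3\kappa^{-9}N$, by Proposition 3(a). Its margin is at least

$$\frac{\tau}{10^4\sqrt{3\kappa^{-9}N}}\ge\frac{\tau^2}{\sqrt N}\ge\gamma .$$

In the negative instance, every $w$ satisfies the hypothesis of Proposition 5(b). Every halfspace therefore has error at least $\pi(1/2-9/j)\ge\varepsilon$.

Let $m=\lfloor\tau^{150}N/(2\pi)\rfloor$. By (6) and Proposition 4, the roots are $\gamma^3$-exposed, so $m$ examples do not suffice. Since $m\ge\tau^{155}/(\varepsilon\gamma^2)$, the theorem follows. ∎

When $\varepsilon$ tends to zero, we can give each family of Section 2.4 its own portion of the distribution. This removes the remaining loss.

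**Theorem 2.** *For every $j\ge1$ there is a $c_j>0$ such that, for all $\gamma\le c_j$ and $0<\varepsilon\le1/\log^{(j)}(1/\gamma)$,*

$$\frac{c_j}{\varepsilon\gamma^2}\ \le\ m(\varepsilon,\gamma)\ \le\ \Big\lceil\frac{12}{\varepsilon\gamma^2}\Big\rceil .$$

*The lower bound holds already in dimension at most $\gamma^{-2}$. The upper bound holds for all $\varepsilon,\gamma\in(0,1)$.*

*Proof.* The upper bound is the standard Perceptron argument. Run the Perceptron on $m=\lceil12/(\varepsilon\gamma^2)\rceil$ examples, and reject if it makes more than $\gamma^{-2}$ updates. By Novikoff's theorem [20], it never rejects a $\gamma$-separable distribution. On an $\varepsilon$-far distribution, the number of updates stochastically dominates a $\mathrm{Binomial}(m,\varepsilon)$ variable. Chebyshev's inequality bounds the probability of acceptance by $4/(m\varepsilon)\le1/3$.

For the lower bound, fix $\kappa$, depending only on $j$, with $9j\kappa\le1/4$. Then $\tau$, $\beta$ and $\Pi$ also depend only on $j$. Write $L=\log^{(j)}(1/\gamma)$, and let $q$ be the least integer with $2^{2^q}\ge D_1^{50}$. By (3), $q=O(\log\log L)$ for small $\gamma$.

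Attach a discrete tree of height $q$ to each leaf of each real tree, and let $N$ be the total number of bottom leaves. Draw a uniform member of the leaf family with probability $\pi=2\varepsilon/\beta$. Otherwise, choose uniformly among the following $F=2q+3$ options:

- a uniform member of one of the $q$ floor families, the $q$ gate families, or the link family;
- the form $w_0$;
- the random form (4).

Since $\varepsilon\le1/L$ and $F/\zeta=O_j(q^6)$, for small $\gamma$ we have $\pi\le1/2$ and $4F\varepsilon\le\zeta$. In particular, each option has probability at least $1/(2F)$.

In the positive instance, take the coordinates prescribed by Propositions 5(a) and 6(b). Every form is then at least $\beta$. There are at most $2^{-i}N$ discrete nodes at height $i$, and each contributes $p_i^2$ to $|w|^2$. The real trees and the readings contribute $O_j(N)$. Thus $|w|^2=O_j(N)$, and the dimension is likewise $O_j(N)$. A single combined tree has at most $D_j^{45j}p_q^q\le1/\gamma$ bottom leaves. We can therefore choose the number of trees so that $N=\Theta_j(\gamma^{-2})$, the margin is at least $\gamma$, and the dimension is at most $\gamma^{-2}$.

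In the negative instance, suppose that a halfspace $(w,\theta)$ has error less than $\varepsilon$. By (1), the forms violated by $w$ have total probability less than $2\varepsilon$. So $w_0>0$, and we may rescale to $w_0=1$. Moreover, $w$ violates at most a $\beta$ fraction of the leaf family and a $4F\varepsilon\le\zeta$ fraction of each other family. By Propositions 6(c) and 5(b), the halfspace has error at least $1/4$ on the examples drawn from (4). Its total error is at least $1/(8F)>\varepsilon$, a contradiction. Hence this instance is $\varepsilon$-far.

The readings are now coordinates of $w$, so only the leaf family depends on the hidden values. Let $m=\lfloor N/(4\Pi\pi)\rfloor$. By (6) and Proposition 6(a), the leaves of the real trees are $D_1^{-50}$-exposed. By Proposition 4, their roots are $\gamma^3$-exposed. Thus $m=\Theta_j(1/(\varepsilon\gamma^2))$ examples do not suffice. ∎

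In [3, 13], labels are required to be a function of $x$. Both theorems hold in that model too. Multiplying each $x$ by an independent uniform number in $[1/2,1]$ removes all atoms, at most halves the margin, and does not lower the least error of a halfspace. The uniform distribution on a long sample from the result almost surely has deterministic labels. As the sample grows, its least error converges by uniform convergence, and $m$ draws from it converge in total variation to $m$ independent examples. It therefore suffices to apply the theorems with $2\gamma$ and a slightly larger $\varepsilon$, using $j+1$ in Theorem 2.

## 4. Conclusion and future work

Without assumptions on the distribution, finding out whether a good large-margin classifier exists takes essentially as many examples as learning one. The lower bounds allow unlimited computation and full access to the feature vectors. In particular, they apply to every diagnostic computed from the labeled Gram matrix of a pilot sample.

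The results have three limitations. First, for fixed $\varepsilon$ our upper and lower bounds differ by a factor $(\log^*(1/\gamma))^{O(\log^*(1/\gamma))}$, so we do not determine the exact order in that regime. The factor comes from the margin lost at each level of a real tree.

Second, the constants are very poor, and the statements are asymptotic in $\gamma$. They do not rule out useful constant-factor savings at practical sample sizes.

Finally, the hard distributions are highly structured, and the laws in Proposition 1 rely on rare large values. It would be useful to know which conditions, weaker than Gaussianity or rotation invariance, restore the polynomial savings of [1, 15, 17].
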